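# Sampling Count Flows with Regular Couplings in a Number of Steps Polylogarithmic in the Count Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-FM generates count vectors with a birth-death process whose network has $2d$ outputs, whatever the count range $C$. However, its sampler needs a number of steps at least proportional to the distance travelled, and its error bound calls for rates with relative accuracy of order $C^{-1/2}$. We show that both costs can be avoided for the uniform source with the independent coupling. For every target on $\{0,\dots,C-1\}^d$, a new sampler reaches total variation error $\varepsilon$ with $\mathrm{poly}(d,\log C,1/\varepsilon)$ evaluations of the same network, provided the mean rate error at the queried times is at most $C/\mathrm{poly}(d,\log C,1/\varepsilon)$. The result extends to every coupling that is log-Lipschitz in the source, with polynomial dependence on the normalized Lipschitz constant. Any coupling acquires this property if its source is randomly perturbed in training. The polynomials have large degree, and the sampler is not guaranteed to reproduce the path law of the birth-death process. Examples show that exact simulation of that process can fail at the same rate accuracy, that the condition on the coupling cannot simply be dropped, and that nearly $\log C$ evaluations are necessary at this accuracy.

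## 1 Introduction

Gene expression profiles and spike trains are vectors of counts, and their range can be large. Count-FM (Wei and Pearson, 2026) models such data by a birth-death process trained on a signed binomial bridge. Its network returns two rates per coordinate, so the output size does not depend on the count range $C$.

The range reappears in two other places. The sampler moves each coordinate by at most one unit per step, so displacements of order $C$ take at least order $C$ steps. Wei and Pearson identify this as a limitation. In addition, their error bound depends on the excess training loss. If every rate is wrong by a small relative amount $\eta$, that loss is of order $\eta^2C$ per coordinate, so the bound is informative only for $\eta\ll C^{-1/2}$. This raises the question of whether both costs are the price of predicting only local rates.

Several approaches change the model. Thinning-based methods start from a point mass (Chen and Zhou, 2023; Shenfeld et al., 2026), Count Bridges learns an endpoint posterior (Fishman et al., 2026), and Wei (2026) trains a flow map. Convergence theory for discrete flows (Wan et al., 2026; Pham et al., 2026) concerns samplers that approximate the jump process itself.

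For Gaussian diffusion, the number of steps is known to be polylogarithmic in the resolution (Chen et al., 2023; Benton et al., 2024). These results use the score, as do the likelihood bounds for stochastic interpolants (Albergo et al., 2023). For a general coupling, finitely many velocity evaluations do not determine the score (arXiv:2612.40989, Proposition 4). The closest result in continuous space is that of Zhou et al. (2026), who bound the total variation error of the Euler sampler for a class of non-Gaussian sources. We know of no earlier guarantee for count-FM with a uniform source that is polylogarithmic in $C$.

We obtain one by following the marginals of count-FM without simulating its jumps. The sampler takes long steps along the net rate and adds a little noise. The main obstacle is that the uniform source has hard edges, so the marginals have near-discontinuities at unknown locations, and noise disturbs them. We show that the sizes of these discontinuities can be read from the network's outputs at slightly later times. The main contributions are as follows.

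- For regular couplings, including the uniform source with the independent coupling, both the number of evaluations and the inverse of the required relative accuracy are polylogarithmic in $C$ (Theorem 1). The target is arbitrary, and the learned rates need no Lipschitz bound.
- The proof gives a guarantee for continuous flow matching on a cube when the conditional source density is log-Lipschitz. It uses only $L^1$-accurate velocities (Theorem 2).
- Three one-dimensional examples mark the limits of the result (Proposition 3).

## 2 Method

We first recall count-FM and define the rate error, then describe the couplings and the sampler. Appendices A and B contain the error analysis. We write $\|\cdot\|$ for the supremum norm, and $\lesssim$ hides absolute constants.

### 2.1 Count bridge and rate error

Let $\Omega=\{0,\dots,C-1\}^d$ with $C\ge2$, and let $(X_0,X_1)\sim\pi$ be a coupling of distributions $p_0,p_1$ on $\Omega$. In the signed binomial bridge, coordinate $i$ makes $|X_1^{(i)}-X_0^{(i)}|$ unit jumps toward $X_1^{(i)}$, and all jump times are independent and uniform on $[0,1]$. Let $p_t$ be the law of $X_t$. Count-FM learns the marginal rates
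$$
\lambda_{t,i}(x)=\frac{\mathbb E[(X_1^{(i)}-x_i)_+\mid X_t=x]}{1-t},\qquad
\mu_{t,i}(x)=\frac{\mathbb E[(x_i-X_1^{(i)})_+\mid X_t=x]}{1-t}.
$$
One evaluation of the network at $(x,t)$ returns nonnegative estimates $\lambda_\theta(x,t)$ and $\mu_\theta(x,t)$. We measure their error relative to the count range:
$$
\eta_t=\frac1C\,\mathbb E\Big[\|\lambda_\theta(X_t,t)-\lambda_t(X_t)\|_1+\|\mu_\theta(X_t,t)-\mu_t(X_t)\|_1\Big].
$$

The excess training loss $\mathcal E_t$ at time $t$ is the expected sum of $a\log(a/b)-a+b$ over the $2d$ pairs of true and learned rates $(a,b)$. Each term is at least $(\sqrt a-\sqrt b)^2$, and the expected total true rate is at most $dC$. By Cauchy–Schwarz,
$$
\eta_t\le 2\sqrt{d\,\mathcal E_t/C}+\mathcal E_t/C. \tag{1}
$$

### 2.2 Endpoint coupling

We call $\pi$ **$\Lambda$-regular** if
$$
\pi(x',y)\le e^{\Lambda\|x-x'\|_1/C}\,\pi(x,y)\qquad\text{for all }x,x',y\in\Omega. \tag{2}
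$$
This places no restriction on the target. The uniform source with the independent coupling is $0$-regular, and Section 4 gives further examples. Throughout, $\beta=d(1+\Lambda)$.

### 2.3 Sample generation

The sampler has one integer parameter $q\ge4\beta$. Set
$$
h=q^{-11},\quad n=q^7,\quad \sigma=nh=q^{-4},\quad \nu=q^{-5},\quad A=q^{34},
$$
$$
s_j=e^{-jh},\qquad r_k=qe^{-kh},\qquad t_k=\frac1{1+r_k}.
$$
The affine map $\iota(x)=(2x+\mathbf 1)/C-\mathbf 1$ sends $\Omega$ into $[-1,1]^d$. For $w\in\mathbb R^d$, let $[w]\in\Omega$ be the point whose image is nearest to $w$ in each coordinate.

When counts are large, $\iota(X_t)/t$ is close to $Y+rU$, where $U$ and $Y$ are the rescaled source and target and $r=(1-t)/t$. The network then estimates the conditional mean of $U$ through
$$
\hat u_k(z)=\operatorname{clip}\!\left(\frac{z-\iota\big(x+(1-t_k)(\lambda_\theta-\mu_\theta)(x,t_k)\big)}{r_k}\right),\qquad x=[t_kz], \tag{3}
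$$
where clip is the projection onto $[-1,1]^d$.

**Look-ahead.** At step $k$ and state $z$, compute $\hat c_j=s_j\hat u_{k+j}(z)$ for $j=0,\dots,n$. Identify the faces of the cube with their normals $f\in\{\pm e_1,\dots,\pm e_d\}$, and put
$$
\hat R_j^f=\prod_{l=1}^j\frac{s_{l-1}-f\cdot\hat c_{l-1}}{s_{l-1}-f\cdot\hat c_l},\qquad
\hat R_j=\min\{1,\min_f\hat R_j^f\},\qquad
\bar u_k(z)=\frac{\sum_{j=1}^n j\hat R_j\hat c_j}{\sum_{j=1}^n j\hat R_j}. \tag{4}
$$
If the last denominator vanishes, set $\bar u_k(z)=\hat c_0$.

**Leaps.** With independent standard Gaussian vectors $G_k$, update
$$
z_{k+1}=z_k-(r_k-r_{k+1})\,\bar u_k(z_k)+r_k\sqrt{2\nu h}\,G_k. \tag{5}
$$
Start from $z_0=q(\iota(X_0)+\xi)$, where $X_0\sim p_0$ and $\xi$ is uniform on $[-1/C,1/C]^d$. Stop at the largest $K$ with $r_K\ge4A/C$, and pass the state $[t_Kz_K]$ and the time $t_*=t_K$ to the next stage. If $C\le4A$, skip the leaps and pass $X_0$ and $t_*=0$.

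**Unit jumps.** Divide $[t_*,1]$ into $q^{69}$ steps of length $\Delta$. In the step starting at time $t$, move from $x$ to $x+e_i$ with probability $\Delta\lambda_{\theta,i}(x,t)$, move to $x-e_i$ with probability $\Delta\mu_{\theta,i}(x,t)$, and otherwise stay. Rates leading out of $\Omega$ are set to zero, and the jump probabilities are divided by their sum if it exceeds one. The output is the final state $\hat X_1$.

The look-ahead is motivated as follows. Tapering the source over a width $\sigma$ gives it Fisher information of order $1/\sigma$, so noise of intensity $\nu$ costs about $\nu/\sigma$ in relative entropy. Tapering also changes the velocity on a set of probability about $\sigma$, which costs about $\sigma/\nu$. These two terms cannot both be small, so we must estimate the tapered velocity more accurately.

For the uniform source, the network reports the centroid of the target inside a cube around $z$, but not the mass of that cube. When the cube shrinks and mass leaves through one face, the integral of the distance to that face does not jump. The surviving mass can therefore be recovered from the mean distances, as in (4). For a single face this is the classical inversion of the mean residual life function (Hall and Wellner, 1981). We show that two faces rarely lose mass together, which lowers the time-averaged velocity error from order $\sigma$ to order $\sigma^{3/2}$.

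## 3 Guarantees

**Theorem 1.** There is an absolute constant $c_0$ with the following property. Let $\Lambda\ge0$ and $0<\varepsilon<1/2$, and set
$$
q=\big\lceil c_0\,d^3(1+\Lambda)^3\varepsilon^{-2}\log(3C)\big\rceil,\qquad P=2q^{69}.
$$
The sampler of Section 2.3 uses one draw $X_0\sim p_0$ and at most $P$ network evaluations, at times that depend only on $(d,C,\Lambda,\varepsilon)$. If $\pi$ is $\Lambda$-regular and $\eta_t\le1/P$ at each of these times, then
$$
D_{\mathrm{TV}}\big(\mathrm{Law}(\hat X_1),p_1\big)\le\varepsilon,\qquad
\mathbb E\|\hat X_1-X_0\|_1\le\mathbb E_\pi\|X_1-X_0\|_1+\varepsilon dC.
$$

By (1), it suffices that $\mathcal E_t\le C/(9dP^2)$ at the queried times. For fixed $d,\Lambda,\varepsilon$, the excess loss may thus grow almost linearly in $C$. The rate-estimation term in the bound of Wei and Pearson is $(\frac12\int\mathcal E_t\,dt)^{1/2}$, which requires a small integrated loss.

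The main step is a statement about continuous flow matching. Let $U,Y\in[-1,1]^d$, and suppose that given $Y=y$ the source $U$ has a positive density $\rho_y$ on the cube with
$$
|\log\rho_y(u)-\log\rho_y(u')|\le\tfrac\Lambda2\|u-u'\|_1. \tag{6}
$$
Put $Z_r=Y+rU$ and $u_r(z)=\mathbb E[U\mid Z_r=z]$. With $t=1/(1+r)$, the usual interpolant $(1-t)U+tY$ equals $tZ_r$, and its velocity $v_t$ satisfies $u_r(z)=tz-tv_t(tz)$.

**Theorem 2.** Assume (6), and let $q\ge4\beta$, $K\ge1$ and $L=Kh+\log q$. Let $\hat u_k:\mathbb R^d\to[-1,1]^d$ be measurable, with errors $\delta_k=\mathbb E\|\hat u_k(Z_{r_k})-u_{r_k}(Z_{r_k})\|$. The recursion (4)–(5) started at $z_0=qU$ satisfies
$$
D_{\mathrm{TV}}\big(\mathrm{Law}(z_K),\mathrm{Law}(Z_{r_K})\big)^2\lesssim\frac{\beta^3L}{q}+d^2q^5\sum_{k<K+n}\delta_k .
$$

Since $L=\log(q^2/r_K)$, the final scale enters only through its logarithm.

**Proposition 3.** Let $d=1$ and $C\ge16$.

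(a) For the uniform source and a point-mass target, there is a network with $\eta_t\lesssim1/C$ and $\mathcal E_t\lesssim\log C$ for all $t<1$ whose birth-death process has terminal total variation error above $1/2$.

(b) There are two couplings with the same point-mass source and disjointly supported targets, and one network that has $\eta_t\le10/\sqrt C$ for both, for all $t<1$.

(c) Let $0<\eta\le1$. Suppose a sampler for the uniform source and independent coupling has error at most $1/2$ for every target and every network with $\sup_t\eta_t\le\eta$. Then in the worst case it makes at least $\log(C/2)/\log(3+4\eta^{-1}\log C)$ evaluations.

For large $C$, part (a) shows that exact simulation does not have the guarantee of Theorem 1, and part (b) shows that no sampler has it for all couplings. Part (c) gives a lower bound of order $\log C/\log\log C$ at inverse polylogarithmic accuracy. The proofs are in Appendix C.

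## 4 Applications

### 4.1 Unconditional generation

The simulation of Wei and Pearson trains count-FM from a discrete uniform source with the independent coupling. Theorem 1 applies to this model with $\Lambda=0$. The bridge, the objective and the network are unchanged.

### 4.2 Transport between arbitrary count distributions

Let $\pi$ be any coupling, for example a lineage-restricted optimal transport plan. In training and in sampling, replace the source $x$ by a random $x'\in\Omega$ drawn with probability proportional to $e^{-\Lambda\|x'-x\|_1/C}$, where $\Lambda>0$. The new coupling is a mixture of functions of $x'$ that satisfy (2), so it is $\Lambda$-regular. Its target is unchanged.

Each $|x_i'-x_i|$ is stochastically dominated by the absolute value of an untruncated two-sided geometric variable, whose mean is $1/\sinh(\Lambda/C)\le C/\Lambda$. Take $\Lambda=1/\varepsilon$, and suppose the rate condition of Theorem 1 holds for the new coupling. Then $\mathrm{poly}(d,\log C,1/\varepsilon)$ evaluations carry an unperturbed source sample to within $\varepsilon$ of $p_1$, with expected $L_1$ displacement at most $\mathbb E_\pi\|X_1-X_0\|_1+3\varepsilon dC$.

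### 4.3 Minibatch optimal transport

Take the uniform source, and match batches of size $B$ by a uniformly chosen optimal permutation for the squared Euclidean cost (Tong et al., 2024). Draw a fraction $a>0$ of the training pairs independently instead. The resulting coupling is $(B^2/a)$-regular.

To see this, fix the first source point. Translating all sources by $e_i$ preserves the optimal permutations and changes the law of the other sources by at most $B/C$ in total variation. The value $y$ occurs in the independent target batch with probability at most $Bp_1(y)$. Hence
$$
|\pi(x+e_i,y)-\pi(x,y)|\le C^{-d-1}B^2p_1(y),
$$
while $\pi(x,y)\ge aC^{-d}p_1(y)$. Chaining along a shortest lattice path gives (2).

## 5 Discussion

For regular couplings, local birth and death rates contain enough information to sample any count distribution at a cost polylogarithmic in its range. Leaving the learned jump process is also what makes the sampler tolerant of rate error, as Proposition 3(a) illustrates.

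The result has several limitations. The exponents are large and have not been optimized, so the theorem settles the scaling in $C$ and does not give practical parameter values. It controls the terminal law and the transport cost, but not the joint law of trajectories. The rate error is measured at the queried times, which accumulate near $t=1$. Unperturbed data-to-data couplings, and unmodified count-FM-OT with the symmetric Poisson cost, need not satisfy (2) and are not covered. Finally, we do not know whether the look-ahead is necessary, or whether plain noisy leaps already have the same guarantee.

## A Error analysis of the leaps

This appendix proves Theorem 2. We compare the sampler with a chain that has exactly the marginals of a tapered source, and then bound the error of the look-ahead. Comparing a flow with a smoothed one goes back to DiPerna and Lions (1989). The use of a discrete-time comparison chain follows Reeves and Pfister (2025).

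Extend $\rho_y$ by zero outside the cube. By (6), a displacement of norm $\gamma$ inside the cube changes $\log\rho_y$ by at most $d\Lambda\gamma/2$.

### A.1 Preliminary bounds

**Lemma 4.**

(i) Given $Y$ and the other coordinates, $U_i$ has density at most $(1+\Lambda)/2$. In particular, $\mathbb P(\|U\|>1-\gamma\mid Y)\le\beta\gamma$.

(ii) If $\gamma=|1-a|+\|b\|\le1/2$, then given $Y$ the laws of $aU+b$ and $U$ are within $2\beta\gamma$ in total variation.

(iii) Suppose the laws of $(Z,W)$ and $(Z',W')$ are within $\gamma$ in total variation, and that $W$, $W'$ and a function $\phi$ take values in $[-1,1]^d$. Then
$$
\mathbb E\|\phi(Z)-\mathbb E[W\mid Z]\|\le\mathbb E\|\phi(Z')-\mathbb E[W'\mid Z']\|+4\gamma.
$$

*Proof.* (i) A density on $[-1,1]$ with maximum $m$ and $(\Lambda/2)$-Lipschitz logarithm has integral at least $m\int_0^2e^{-\Lambda s/2}ds\ge2m/(1+\Lambda)$.

(ii) If $\|u\|\le1-\gamma$, then $(u-b)/a$ lies in the cube and within $2\gamma$ of $u$. The density of $aU+b$ at $u$ is therefore at least $e^{-\beta\gamma}\rho_Y(u)$. Now apply (i).

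(iii) The left side is the supremum of $\mathbb E[g(Z)\cdot(\phi(Z)-W)]$ over functions $g$ with values in the $\ell_1$ unit ball, and the integrand lies in $[-2,2]$. ∎

### A.2 Discretization and noise error

Let $S$ have density $2s/\sigma^2$ on $[0,\sigma]$, independently of $(U,Y)$. Define the tapered source and the look-ahead error by
$$
V=e^{-S}U,\qquad \tilde Z_k=Y+r_kV,\qquad \zeta_k=\mathbb E\|\bar u_k(\tilde Z_k)-\mathbb E[V\mid\tilde Z_k]\|.
$$
Let $\tau_k=r_k\sqrt{\nu h}$ and $Z_k'=\tilde Z_{k+1}+\tau_kG$, with $G$ an independent standard Gaussian vector. The *comparison chain* is the Markov chain that starts from the law of $\tilde Z_0$ and alternates two kernels: the law of $Z_k'$ given $\tilde Z_k$, and the law of $\tilde Z_{k+1}$ given $Z_k'$. After $k$ full steps it has the law of $\tilde Z_k$.

**Lemma 5.** The relative entropy of the comparison chain with respect to the chain (5), both started from the law of $\tilde Z_0$ and run for $K$ steps, is
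$$
\lesssim\underbrace{\frac d\nu\sum_{k<K}h\zeta_k}_{\text{look-ahead}}+\underbrace{\frac{Ld^2h}{\nu^2}}_{\text{discretization}}+\underbrace{\frac{L\beta\nu}{\sigma}}_{\text{noise}}.
$$

*Proof.* Split the noise in (5) into two independent halves of covariance $\tau_k^2I$, and apply the chain rule to the half steps.

*First half step.* Let $a$ be a centered random vector with $\|a\|_2^2\le\gamma\le1$, and let $a'$ be an independent copy. Then
$$
\chi^2(a+G\,\|\,G)=\mathbb Ee^{a\cdot a'}-1\le\gamma^2 .
$$
For a fixed vector $b$, it follows that $\mathrm{KL}(a+G\,\|\,b+G)\le\gamma^2+\|b\|_2^2/2$. Apply this given $\tilde Z_k$, with
$$
a=-(r_k-r_{k+1})(V-\mathbb E[V\mid\tilde Z_k])/\tau_k,\qquad \gamma=4dh/\nu .
$$
Since $\|x\|_2^2\le2d\|x\|$ when $\|x\|\le2$, the expected cost is at most $16d^2h^2/\nu^2+dh\zeta_k/\nu$.

*Second half step.* By Bayes' rule and the symmetry of the Gaussian kernel, the expected cost is the difference of differential entropies $H(Z_k')-H(\tilde Z_{k+1})$. De Bruijn's identity and the monotonicity of Fisher information $\mathcal I$ under convolution give $H(Z+\tau G)-H(Z)\le\tau^2\mathcal I(Z)/2$ (Stam, 1959). By convexity,
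$$
\mathcal I(\tilde Z_{k+1})\le r_{k+1}^{-2}\sup_y\mathcal I(V\mid Y=y).
$$

Write $b(v)=\log(1/\|v\|)$. Given $Y=y$, the density of $V$ on the cube is
$$
\tilde\rho(v)=\int_0^{b(v)\wedge\sigma}\frac{2s}{\sigma^2}\,e^{ds}\rho_y(e^sv)\,ds .
$$
It is Lipschitz and vanishes on the boundary. In the integral, $e^{ds}\rho_y(e^sv)$ is within a factor $e^{\beta\sigma}\le2$ of $\rho_y(v)$. Hence $\tilde\rho\gtrsim\rho_y\,(b\wedge\sigma)^2/\sigma^2$, and almost everywhere
$$
\|\nabla\tilde\rho\|_2\lesssim\sqrt d\,\Lambda\tilde\rho+\mathbf 1\{b<\sigma\}\,b\,\rho_y/\sigma^2 .
$$
Lemma 4(i) now gives
$$
\mathcal I(V\mid Y=y)\lesssim d\Lambda^2+\sigma^{-2}\,\mathbb P(b(U)<\sigma\mid Y=y)\lesssim\beta/\sigma .
$$
The second half step thus costs $\lesssim\nu h\beta/\sigma$. Sum over $k$ and use $Kh\le L$. ∎

### A.3 Look-ahead error

Let $\varphi_r$ be the density of $Z_r$, and let $P_Y$ be the law of $Y$. Fix $k$ and a point $z$ with $\varphi_{r_k}(z)>0$, and write $v=v(y)=(z-y)/r_k$. For $0\le j\le n$, define the measure
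$$
M_j(dy)=\frac{e^{-\beta jh}\,r_{k+j}^{-d}\,\rho_y(v/s_j)}{\varphi_{r_k}(z)}\,P_Y(dy).
$$
Its mass is $R_j=e^{-\beta jh}\varphi_{r_{k+j}}(z)/\varphi_{r_k}(z)$. The mean of $v$ under $M_j/R_j$ is $c_j=s_ju_{r_{k+j}}(z)$, and we set $c_j=0$ if $R_j=0$. The measure $M_0$ is the posterior of $Y$ given $Z_{r_k}=z$.

If $\|v\|\le s_j$, then $\|v/s_j-v/s_{j-1}\|\le h$. So (6) gives
$$
M_j\le M_{j-1},\qquad M_j\ge e^{-2\beta\sigma}M_0\ \text{ on }\{\|v\|\le s_j\}. \tag{7}
$$
For a face $f$, define the slab $\Sigma_f=\{y:f\cdot v>s_n\}$ and
$$
a_f^k=M_0(\Sigma_f),\qquad
b_f^k=\frac{\int_{\bigcup_{f'\ne f}\Sigma_{f'}}(1-f\cdot v)\,dM_0}{\int(1-f\cdot v)\,dM_0},
$$
with $0/0=0$. Expectations of functions of $z$ are taken at $z=Z_{r_k}$.

**Lemma 6.**
$$
\zeta_k\lesssim\beta^2\sigma^2+\beta h+\frac d\sigma\sum_{j=0}^n\delta_{k+j}+\sum_f\mathbb E[a_f^kb_f^k].
$$

*Proof.* We drop the superscript $k$. Put $\alpha_j=R_j\|\hat c_j-c_j\|$ and $\alpha=\sum_{j=0}^n\alpha_j$. The formula for $R_j$ gives $\mathbb E\alpha_j\le\delta_{k+j}$.

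*Step 1: one face.* Fix $f$, and let
$$
g_j=s_j-f\cdot c_j\ge0,\qquad \hat g_j=s_j-f\cdot\hat c_j\ge0,\qquad \Delta_j=s_{j-1}-s_j\in[h/2,h].
$$
Since $R_jg_j=\int(s_j-f\cdot v)\,dM_j$,
$$
R_j(g_j+\Delta_j)=R_{j-1}g_{j-1}-\ell_j,\qquad
\ell_j=\int(s_{j-1}-f\cdot v)\,d(M_{j-1}-M_j)\ge0. \tag{8}
$$

Let $\ell=\sum_{j=1}^n\ell_j$. Points in the slabs of the other faces contribute at most $b_fg_0$ to $\ell$. By (7), the remaining points contribute at most $2\beta\sigma g_0$ while they stay inside the shrinking cube. They can leave it only through $f$, and at that step the integrand is at most $h$. Therefore
$$
\ell\le h+(2\beta\sigma+b_f)\,g_0. \tag{9}
$$

Definition (4) says that $\hat R_j^f(\hat g_j+\Delta_j)=\hat R_{j-1}^f\hat g_{j-1}$. Hence $D_j=\hat R_j^f-R_j$ satisfies $D_0=0$ and
$$
D_j(\hat g_j+\Delta_j)=D_{j-1}\hat g_{j-1}+\ell_j+\vartheta_j,\qquad|\vartheta_j|\le\alpha_{j-1}+\alpha_j .
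$$
Taking positive and negative parts and summing gives, for every $m\le n$,
$$
D_m^+\hat g_m+\sum_{j\le m}\Delta_jD_j^+\le\ell+2\alpha,\qquad\sum_{j\le m}\Delta_jD_j^-\le2\alpha. \tag{10}
$$
In particular $\frac1n\sum_jD_j^-\le4\alpha/\sigma$. We claim that
$$
\frac1n\sum_{j=1}^n\min\{1,D_j^+\}\le\frac{4(\ell+2\alpha)}{\max\{g_0,2\sigma\}}\lesssim b_f+\beta\sigma+\frac{h+\alpha}\sigma. \tag{11}
$$
If $g_0\le2\sigma$, the first inequality follows from the sum in (10). If $g_0>2\sigma$, it is trivial unless $\ell+2\alpha\le g_0/4$. In that case (8) gives
$$
\hat g_j\ge R_j\hat g_j\ge g_0-\sigma-\ell-\alpha\ge g_0/4,
$$
and the first term in (10) bounds each $D_j^+$. The second inequality in (11) follows from (9).

*Step 2: the weighted average.* For $1\le j\le n$, let $\omega_j=2j/(n(n+1))$, and set
$$
\bar R=\sum_j\omega_jR_j,\qquad u^*=\frac{\sum_j\omega_jR_jc_j}{\bar R},
$$
with $u^*=0$ if $\bar R=0$. Put $x_j=\hat c_j-c_0$ for $0\le j\le n$. Since $M_j\le M_0$, we have $\|c_j-c_0\|\le2(1-R_j)$, so
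$$
\|x_j\|\le R_j\|x_j\|+2(1-R_j)\le\alpha+4(1-R_n).
$$
The vector $\bar u_k-c_0$ is a convex combination of the $x_j$, and
$$
\bar R(\bar u_k-u^*)=\sum_j\omega_j(\hat R_j-R_j)\big(x_j-(\bar u_k-c_0)\big)+\sum_j\omega_jR_j(\hat c_j-c_j).
$$
It follows that
$$
\bar R\|\bar u_k-u^*\|\lesssim\alpha+(1-R_n)\,\frac1n\sum_j|\hat R_j-R_j| .
$$

By (10), the negative parts of $\hat R_j-R_j$ average to at most $8d\alpha/\sigma$. The average of the positive parts is at most $1-R_n$, and it is also bounded by (11) for every face. By (7),
$$
1-R_n\le2\beta\sigma+\sum_fa_f .
$$
We multiply the term $2\beta\sigma$ by the first bound, and the term $a_f$ by the bound (11) for the same face. Lemma 4(i) gives $\sum_f\mathbb Ea_f\le\beta\sigma$, so
$$
\mathbb E\big[\bar R\|\bar u_k-u^*\|\big]\lesssim\beta^2\sigma^2+\beta h+\frac d\sigma\mathbb E\alpha+\sum_f\mathbb E[a_fb_f]. \tag{12}
$$

*Step 3: the tapered source.* Let $J$ be independent of $(U,Y)$, with $\mathbb P(J=j)\propto\omega_je^{-\beta jh}$. The density of $Y+r_ks_JU$ is at most $2\bar R\varphi_{r_k}$, and the conditional mean of $s_JU$ given this variable is $u^*$. So, up to a factor 2, (12) bounds the analogue of $\zeta_k$ with $s_JU$ in place of $V$.

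The variable $\lceil S/h\rceil$ has probabilities $(2j-1)/n^2$, so its law is within $O(1/n+\beta\sigma)$ of the law of $J$. We can therefore couple $S$ and $J$ with $\mathbb E|S-Jh|\lesssim h+\beta\sigma^2$. By Lemma 4(ii), the laws of $(Y,V)$ and $(Y,s_JU)$ are within $O(\beta h+\beta^2\sigma^2)$. Lemma 4(iii) completes the proof. ∎

### A.4 Interaction between faces

The last term in Lemma 6 can be of order $\sigma$ at particular scales. Its average over scales is smaller.

**Lemma 7.** $\ h\sum_{k<K}\sum_f\mathbb E[a_f^kb_f^k]\lesssim\beta^2\sigma^{3/2}L.$

*Proof.* Since $M_0$ is the posterior,
$$
\mathbb E[a_f^kb_f^k]=\mathbb E\big[\mathbf 1\{f\cdot U>s_n\}\,b_f^k(Y+r_kU)\big].
$$
Let $\kappa=\sqrt\sigma$, and let $E_f$ be the event that $s_n<f\cdot U\le1-\sigma^2$ and that $f'\cdot U\le1-\kappa$ for all $f'\ne f$. By Lemma 4(i),
$$
\sum_f\mathbb P(f\cdot U>s_n,\ E_f^c)\le\beta(\sigma^2+\beta\sigma\kappa)\le2\beta^2\sigma^{3/2}.
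$$
As $b_f^k\le1$ and $Kh\le L$, it remains to treat $E_f$.

Fix $(Y,U)\in E_f$, and for all $k\ge0$ define
$$
v^k(y)=U+\frac{Y-y}{r_k},\qquad
\psi_k(y)=e^{-\beta kh}\,r_k(1-f\cdot v^k)\,\rho_y(v^k),\qquad
\Psi_k=\int\psi_k\,dP_Y .
$$
We have $v^k=(1-e^{-h})U+e^{-h}v^{k+1}$. If $v^{k+1}$ lies in the cube, then so does $v^k$, and $\log\rho_y$ differs between the two points by at most $\beta h$. Moreover,
$$
r_k(1-f\cdot v^k)=r_k(1-f\cdot U)-f\cdot(Y-y)
$$
decreases in $k$. Hence $\psi_{k+1}\le\psi_k$.

Let $m=2\kappa/h=2q^9$. If $f'\cdot v^k>s_n\ge1-\sigma$ for some $f'\neq f$, then
$$
f'\cdot v^{k+m}=f'\cdot v^k+(e^{mh}-1)\,f'\cdot(v^k-U)>1-\sigma+2\kappa(\kappa-\sigma)\ge1,
$$
so $\psi_{k+m}(y)=0$. These points carry the share $b_f^k$ of $\Psi_k$. Thus
$$
b_f^k\le1-\frac{\Psi_{k+m}}{\Psi_k}\le\log\frac{\Psi_k}{\Psi_{k+m}},\qquad
\sum_{k<K}b_f^k\le m\log\frac{\Psi_0}{\Psi_{K+m}} .
$$

On the cube, every $\rho_y$ lies within a factor $e^\beta$ of $2^{-d}$. Hence $\Psi_0\le2^{1-d}e^\beta r_0$. For a lower bound on $\Psi_{K+m}$, partition the cube into $N^d$ equal cells, where $N=\lceil4/(\sigma^2r_{K+m})\rceil$, so that $\log N\lesssim L$. Let $Q$ be the cell containing $Y$. For $y\in Q$, the point $v^{K+m}(y)$ lies in the cube at distance at least $\sigma^2/2$ from every face. Therefore
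$$
\log\frac{\Psi_0}{\Psi_{K+m}}\lesssim\beta L+\log\frac1{P_Y(Q)} .
$$
The last term depends only on $Y$ and has mean at most $d\log N\lesssim\beta L$. Since $\sum_f\mathbb P(E_f\mid Y)\le\beta\sigma$, the events $E_f$ contribute $\lesssim hm\cdot\beta\sigma\cdot\beta L=2\beta^2\sigma^{3/2}L$. ∎

### A.5 Overall error of the leaps

*Proof of Theorem 2.* Lemmas 6 and 7 give
$$
\sum_{k<K}h\zeta_k\lesssim\beta^2Lq^{-6}+d\sum_{k<K+n}\delta_k. \tag{13}
$$
With the parameters of Section 2.3, the bound in Lemma 5 becomes
$$
\lesssim\beta^3L/q+d^2q^5\sum_{k<K+n}\delta_k .
$$
By Lemma 4(ii), the laws of $qU$ and $\tilde Z_0=q(e^{-S}U+Y/q)$ are within $O(\beta/q)$, and those of $\tilde Z_K$ and $Z_{r_K}$ are within $O(\beta\sigma)$. Pinsker's inequality finishes the proof. ∎

The same bound holds for the squared total variation distance between the whole path $(z_0,\dots,z_K)$ and the comparison chain.

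## B Error analysis for counts

### B.1 Lattice error

Let $\pi$ be $\Lambda$-regular, and put $Y=\iota(X_1)$. For $y$ in the support of $p_1$, the function $\iota(x)\mapsto\log\pi(x\mid y)$ is $(\Lambda/2)$-Lipschitz in $\ell_1$. Extend it to the cube with the same constant, exponentiate and normalize. This gives a density $\rho_y$ satisfying (6), which we index by the count vector $y$. Comparing its normalizing integral with a sum over lattice cells gives
$$
(C/2)^d\,\pi(x\mid y)\ge e^{-\beta/C}\rho_y(\iota(x)). \tag{14}
$$
Let $U$ have density $\rho_y$ given $X_1=y$. By (14), the laws of $(Y,\iota(X_0)+\xi)$ and $(Y,U)$ are within $2\beta/C$.

**Lemma 8.** Suppose $C(1-t_k)\ge A$, and let $Z^c=(\iota(X_{t_k})+\xi)/t_k$. Then the laws of $(Y,Z^c)$ and $(Y,Z_{r_k})$ are within $O(\beta A^{-1/2})$ in total variation, and the estimate (3) has error $\delta_k\lesssim\eta_{t_k}+\beta A^{-1/2}$.

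*Proof.* Write $t=t_k$, $\bar t=1-t$ and $U^c=(Z^c-Y)/r_k$. Fix $y$ and a point $u$ of the cube, and let $x=[t\iota(y)+\bar tu]$. Given $X_1=y$, the density of $U^c$ at $u$ is
$$
(\bar tC/2)^d\,\mathbb P(X_t=x\mid X_1=y).
$$

Let $m_i=|x_i-y_i|\le\bar tC+1/2$. Consider a source at distance $l\ge m_i$ from $y_i$ on the same side as $x_i$, choosing either side if $m_i=0$. The bridge from this source is at $x_i$ with probability
$$
\binom l{m_i}\bar t^{\,m_i}t^{\,l-m_i}=\bar t^{-1}\,\mathbb P(N_i=l),
$$
where $N_i+1$ is the number of Bernoulli($\bar t$) trials needed for $m_i+1$ successes. Take the $N_i$ independent, and let $W_i=y_i\pm N_i$ on the chosen side. Summing over these sources and using (14), the density of $U^c$ at $u$ is at least $e^{-\beta/C}\,\mathbb E\rho_y(\iota(W))$.

The mean of $W_i$ is within $3/(2\bar t)$ of $\iota^{-1}(u)_i$, and its variance is $(m_i+1)t/\bar t^2$. Hence $\mathbb E(\iota(W)_i-u_i)^2\le8/A$. By (6) and Chebyshev's inequality, the density is at least
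$$
\rho_y(u)\left[1-\frac\beta C-\beta\sqrt{8/A}-\sum_i\min\Big\{1,\frac{8}{A(1-|u_i|)^2}\Big\}\right].
$$
Integrating with Lemma 4(i) proves the first claim.

With exact rates, $x+\bar t(\lambda_t-\mu_t)(x)=\mathbb E[X_1\mid X_t=x]$, so the expression inside the clip in (3) equals $\mathbb E[U^c\mid Z^c=z]$. Using the learned rates changes it by at most $2\eta_t$ in expectation. The binomial variance gives $\mathbb E(U_i^c-\iota(X_0)_i)^2\le5/A$, so $\mathbb E\|U^c-\operatorname{clip}U^c\|\le3dA^{-1/2}$. Therefore
$$
\mathbb E\|\hat u_k(Z^c)-\mathbb E[\operatorname{clip}U^c\mid Z^c]\|\le2\eta_t+3dA^{-1/2}.
$$
Lemma 4(iii) and the first claim give the bound on $\delta_k$. ∎

### B.2 Unit-jump error

**Lemma 9.** Averaged over $x\sim p_t$, the total variation distance between one unit-jump step from $x$ and the law of $X_{t+\Delta}$ given $X_t=x$ is at most $2(dC\Delta)^2+2\Delta C\eta_t$.

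*Proof.* Given $(X_t,X_1)$, each of the $N=\|X_1-X_t\|_1$ remaining jumps occurs during the step independently with probability $p=\Delta/(1-t)$. Consider the signed kernel that gives each single jump weight $p$ and gives staying weight $1-Np$. Comparing the cases of zero, one and several jumps shows that it is within $2N(N-1)p^2$ of the true kernel in $\ell_1$. Moreover, $\mathbb EN(N-1)\le(dC)^2(1-t)^2$.

Averaging over $X_1$ gives the signed kernel with jump weights $\Delta\lambda_t$ and $\Delta\mu_t$. Substituting the learned rates changes it by at most $2\Delta C\eta_t$ on average. The sampler's kernel is an $\ell_1$-nearest probability vector to the result, so passing to it at most doubles the $\ell_1$ error. Total variation is half the $\ell_1$ distance. ∎

### B.3 Overall error bound

*Proof of Theorem 1.* Let $\varepsilon_0=(\beta^3\log(3C)/q)^{1/2}\le\varepsilon/\sqrt{c_0}$. At the queried times, $\eta_t\le q^{-35}$.

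If $C>4A$, the choice of $K$ gives $C(1-t_k)\ge A$ for $k\le K+n$, and $(K+n)h\le L\le\log C$. Lemma 8 then yields
$$
d^2q^5\sum_{k<K+n}\delta_k\lesssim d^2q^{16}L\,(q^{-35}+\beta q^{-17})\lesssim\varepsilon_0^2 .
$$
Whether or not the leaps are skipped, $C(1-t_*)\le5A$.

Couple the unit-jump stage, step by step, with the Markov chain whose kernels are the laws of $X_{t+\Delta}$ given $X_t$. That chain has marginals $p_t$. Theorem 2 and Lemmas 8 and 9 give
$$
D_{\mathrm{TV}}\big(\mathrm{Law}(\hat X_1),p_1\big)\lesssim
\underbrace{\beta A^{-1/2}}_{\text{lattice}}+\underbrace{\varepsilon_0}_{\text{leaps}}+\underbrace{d^2A^2q^{-69}+Aq^{-35}}_{\text{unit jumps}}\lesssim\varepsilon_0 .
$$
The number of evaluations is at most $K(n+1)+q^{69}\le P$.

It remains to bound the displacement. The chain just used moves a total expected distance $(1-t_*)\,\mathbb E_\pi\|X_1-X_0\|_1$, and no displacement in $\Omega$ exceeds $dC$. The unit-jump stage therefore contributes at most this amount plus $O(dC\varepsilon_0)$.

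For the leaps, put $w_k=t_kz_k$. Then (5) reads
$$
w_{k+1}-w_k=(t_{k+1}-t_k)\big(z_k-\bar u_k(z_k)/t_k\big)+t_{k+1}r_k\sqrt{2\nu h}\,G_k .
$$
The sum of the noise terms has expected $\ell_1$ norm $O(d\sqrt{\nu L})$. Next,
$$
\tilde Z_k-\mathbb E[V\mid\tilde Z_k]/t_k=\mathbb E[Y-V\mid\tilde Z_k],\qquad (t_{k+1}-t_k)/t_k\le2h .
$$
So under the comparison chain, the sum of the drift terms has expected $\ell_1$ norm at most
$$
t_*\,\mathbb E\|Y-V\|_1+2d\sum_kh\zeta_k\le\frac{2t_*}C\,\mathbb E_\pi\|X_1-X_0\|_1+O(d\varepsilon_0),
$$
by (13) and (14).

The rescaled displacement is at most $2d$, so we may truncate this norm at $2d$. Passing from the comparison chain to the sampler then costs $O(d\varepsilon_0)$. The initialization and the final rounding add $O(d/q)$. Multiplying by $C/2$ and adding the two stages gives
$$
\mathbb E\|\hat X_1-X_0\|_1\le\mathbb E_\pi\|X_1-X_0\|_1+O(dC\varepsilon_0).
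$$
Both claims follow when $c_0$ is large enough. ∎

## C Proof of Proposition 3

(a) Take the target to be the point $0$, so the true process has no births and has death rate $x/\bar t$, where $\bar t=1-t$. Let the network be exact except at $x_*=\lfloor C/4\rfloor$, where its death rate is $1/4$. Markov's inequality for the third factorial moment gives
$$
p_t(x_*)=\frac{\mathbb P(\mathrm{Binomial}(C,\bar t)>x_*)}{C\bar t}\lesssim\frac{\bar t^{\,2}}C .
$$
Hence $\eta_t\lesssim1/C$ and $\mathcal E_t\lesssim\bar t\log(C/\bar t)\lesssim\log C$. The learned process starts at or above $x_*$ with probability at least $3/4$, and it then passes $x_*$ with probability at most $1/4$. It misses the target with probability at least $9/16$.

(b) Take the source to be the point $0$, and the targets to be the points $y=\lfloor C/2\rfloor$ and $y'=y+\lceil\sqrt C\rceil$. Let the network have no deaths. Its birth rate is $(y-x)_+/\bar t$ if $x\le t(y+y')/2$, and $(y'-x)_+/\bar t$ otherwise. Under either coupling, Chebyshev's inequality shows that the wrong case applies with probability at most $\min\{1,4\bar t/t\}$. The rate error in that case is at most $2\sqrt C/\bar t$. Thus
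$$
\eta_t\le2C^{-1/2}\min\{1/\bar t,\,4/t\}\le10/\sqrt C .
$$

(c) For the point-mass target $y$, let the network return the exact rates with each nonzero value of $|y-x|$ rounded down to an integer power of $1+\eta$. Then $\eta_t\le\eta$. As $y$ varies, each query has at most $B=3+4\eta^{-1}\log C$ possible answers. Given the source draw and the internal randomness, a sampler with $N$ evaluations therefore has at most $B^N$ possible outputs. If it returns $y$ with probability at least $1/2$ for each of the $C$ targets, then $B^N\ge C/2$. ∎
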